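# Sharp minimum of the steady-state MSE of long NLMS filters at high thresholds: Saturation and dead-zone types

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a long adaptive filter that identifies an FIR system followed by a saturation or a dead zone with threshold $S$. Miyoshi and Yamaguchi derived a steady-state mean square error (MSE) that exceeds the Wiener error and does not depend on the shape of the impulse response. We determine how far below their formula the true MSE can lie at high thresholds. We treat the normalized LMS algorithm with white Gaussian input and a fixed step size $0<\mu<2$, without an independence assumption. Let the tap length and then $S$ tend to infinity. Over all unit-energy impulse responses no longer than the filter, the smallest ratio of the true noise-free MSE to the formula is asymptotic to $\pi^2/(2\mu^2S^2)$. A half-sine response attains it. The adaptive filter can therefore beat the Wiener filter by an unbounded factor, although the input is white and the system is time-invariant. For smooth responses, the formula also fails at every fixed $S>0$ when $\mu$ is small. The equality of the MSEs for the two nonlinearities remains exact.

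**Keywords:** adaptive filter, NLMS algorithm, saturation-type nonlinearity, dead-zone-type nonlinearity, non-Wiener effect, lower bound

## 1. Introduction

In echo cancellation, a linear adaptive filter often has to model a path containing a nonlinear device. Miyoshi and Yamaguchi [1] studied an FIR system followed by a saturation or a dead zone, in the limit of many taps. At unit signal power, they obtained for both types

$$\mathrm{MSE}=\mathcal E_0+\frac{2\sigma_\xi^2}{2-\mu},\qquad \mathcal E_0=\frac{2J}{2-\mu}. \tag{1}$$

Here $\sigma_\xi^2$ is the noise variance, and $J$ is the noise-free error of the best fixed linear filter, the Wiener filter. The formula is stated for arbitrary impulse responses, and for both the LMS and the normalized LMS (NLMS) algorithms.

The derivation of (1) neglects the correlation between the coefficients and the tap input vector. However, the distortion is a function of the same samples that drive the adaptation. We show that this correlation can change the leading term, and we find the largest possible reduction at high thresholds.

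Let $\mathcal E$ be the true noise-free steady-state MSE of NLMS with $N$ taps and white Gaussian input. The contributions are the following. In the first two, $\mu\in(0,2)$ is fixed, $N\to\infty$, and then $S\to\infty$.

- For a response sampled from a $C^1$ profile $\gamma$ of unit energy that vanishes at both ends, $\mathcal E/\mathcal E_0\sim\int_0^1\gamma'^2/(2\mu^2S^2)$ (Theorem 1). In particular, $\mathcal E/J\to0$.
- Every unit-energy response of length at most $N$, however irregular, satisfies $\mathcal E/\mathcal E_0\ge(1-o(1))\pi^2/(2\mu^2S^2)$ (Theorem 2). The half-sine attains this bound, including its constant.
- For the same smooth responses, (1) overestimates the long-filter MSE at every fixed $S>0$ if $\mu$ is small (Theorem 3). For a moving-average response and small $\mu$, the MSE is below $J$ already at $S=2$.

Sect. 2 reviews earlier work and Sect. 3 defines the model. Sect. 4 proves the theorems, with the longer calculations in the appendices. Sect. 5 discusses them, and Sect. 6 concludes.

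*Notation:* $|\cdot|$ is the Euclidean norm and $\|X\|^2=E|X|^2$. The time index of a stationary sequence is omitted when it is zero. Constants, including those in $\lesssim$, may depend on $\mu$ and $\gamma$. Unless indicated, they do not otherwise depend on $N$, $S$ or the response. A term $o_N(1)$ vanishes as $N\to\infty$ at fixed $S$. The symbols $o(1)$ and $\sim$ refer to $N\to\infty$ (upper and lower limits) followed by $S\to\infty$.

## 2. Related Works

Costa *et al.* [2] and Miyoshi [3] analyzed a saturation placed after the adaptive filter. The model studied here, formula (1), and the equality for the two types are due to [1].

Mazo [4] examined the independence assumption at small step sizes. Douglas and Pan [5] computed exact moments for short filters, and Lara *et al.* [6] extended that method to deficient-length filters. Butterweck [7] developed a wave theory for long filters. Schoukens and Pintelon [8] showed that treating nonlinear distortion as independent noise misjudges the variance of a fitted linear model.

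LMS is known to beat the Wiener filter in some settings. Reuter and Zeidler [9] demonstrated this for equalizers with narrowband interference, and Quirk *et al.* [10] bounded the effect through optimal estimation. In [9] the input itself is strongly correlated, whereas here it is white. We know of no earlier unbounded gain in the model of [1], or of a sharp bound over all impulse responses.

We use three classical tools: the energy-conservation relation [11], the Egerváry–Szász and Boas–Kac bound on autocorrelations [12], and Price's theorem [13].

## 3. Model

Let $z(n)$, $n\in\mathbb Z$, be independent standard Gaussian variables. Define the window map $H_nz=[z(n),\dots,z(n-N+1)]^\top$. For a unit vector $g\in\mathbb R^N$, put

$$u(n)=H_nz/\sqrt N,\qquad g^{(n)}=H_n^\top g,\qquad x(n)=g^{(n)\top}z,\qquad c(n)=E[x(0)x(n)].$$

This is the model of [1] with $\rho^2=\sigma_g^2=1$ and impulse response $\sqrt N g$.

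The dead zone is $f(x)=\operatorname{sgn}(x)(|x|-S)_+$, and the saturation is $x-f(x)$. The desired signal $d(n)$ is one of these functions of $x(n)$, plus independent white Gaussian noise $\xi(n)$. The NLMS algorithm is

$$e(n)=d(n)-u(n)^\top w(n),\qquad w(n+1)=w(n)+\mu\,\varepsilon(n)u(n), \tag{2}$$

where $\varepsilon=e/q$ and $q=|u|^2$.

Write $v(n)=f(x(n))$, $p=\Pr(|x|>S)$ and $V=\|v\|^2$. The Wiener residual is $h(x)=f(x)-px$, and

$$J=V-p^2=(1+S^2)p-\sqrt{2/\pi}\,Se^{-S^2/2}-p^2,\qquad J\sim V\sim 2p/S^2. \tag{3}$$

We call $g$ *smooth with profile $\gamma$* if $g_i\propto\gamma(i/N)$ for $0\le i<N$, where $\gamma\in C^1[0,1]$, $\gamma(0)=\gamma(1)=0$ and $\int\gamma^2=1$. We put $\lambda=\int\gamma'^2$.

## 4. Analysis

### 4.1 Steady state

Squaring (2) gives the energy relation

$$|w(n+1)|^2-|w(n)|^2=\frac{2\mu ed-\mu(2-\mu)e^2}{q}\le\frac{\mu}{2-\mu}\frac{d^2}{q}. \tag{4}$$

**Lemma 1** (Appendix A). *There is $c_\mu>0$ such that, for large $N$ and $d=0$, the conditional mean of $|w(4N)|^2$, given the past before time $0$, is at most $(1-c_\mu)|w(0)|^2$.*

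Split $d$ into blocks of length $4N$. Bound the state created by each block using (4), and its later decay using Lemma 1. The resulting geometric series gives a stationary causal solution, to which every deterministic initial condition converges. It satisfies

$$E|w|^2\lesssim N(\|d\|^2+o_N(1)),\qquad E|w|^r=O(N^{r/2})\quad\text{for each fixed } r. \tag{5}$$

Since $\Pr(|q-1|>N^{-1/4})$ decays faster than any power of $N$, the expectation of (4) gives

$$(1-\mu/2)\|e\|^2=E[ed]+o_N(1),\qquad \|e-\varepsilon\|=o_N(1). \tag{6}$$

The stationary error is linear in $d$ and vanishes for $d=x$. Hence the noise-free errors for the two types are exact negatives of each other. The response to $\xi$ is uncorrelated with them, and by (6) its power is $2\sigma_\xi^2/(2-\mu)+o_N(1)$.

Thus the equality found in [1] holds exactly at every sufficiently large $N$. From now on we take $d=v$, so that $\mathcal E=\|e\|^2$.

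### 4.2 Rare threshold crossings

Put

$$\delta(\tau)=\min_\pm|g^{(\tau)}\pm g^{(0)}|=\sqrt{2-2|c(\tau)|}.$$

This function is even and subadditive. Split the taps into residue classes modulo $\tau$. A path on $k$ vertices has spectral radius $2\cos\frac\pi{k+1}$, so $|c(\tau)|\le\cos\frac{\pi}{\lceil N/\tau\rceil+1}$. Consequently, for every $g$ and $\tau\ge1$,

$$\delta(\tau)\ge2\sin\frac{\pi\tau}{2(N+2\tau)}\ge\min(\tau/N,1). \tag{7}$$

Define

$$\ell=\log S,\qquad T=\lceil N\ell^2/S\rceil,\qquad \Lambda=\{\tau\in\mathbb Z:\delta(\tau)<\ell/S\},\qquad \kappa=\#\Lambda/N.$$

By (7), $\kappa\lesssim\ell/S$. Call a time $n$ *high* if $|x(n)|>S-\ell^3/S$.

A quantity is *negligible*, written $\mathfrak n$, if the upper limit of its absolute value as $N\to\infty$, uniformly in $g$ and the time indices, is $O(pS^{-k})$ for every $k$. The following quantities are negligible.

- **(N1)** $\Pr(|x(n)|>S,\ |x(m)|>S)$, if $n-m\notin\Lambda$.
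- **(N2)** $\Pr(n\text{ and }m\text{ are high})$, if $|n-m|\ge T$.
- **(N3)** $\Pr(|x(n)|>S,\ m\text{ is not high})$, if $\delta(n-m)\le2\ell/S$.
- **(N4)** $N^{-1}E[\,|w(m)|^2;\ n\text{ is high}\,]$, if $n-N\le m\le n-T$.

Indeed, $x(n)\pm x(m)$ have variances at most $4-\delta^2$. Both moduli $|x(n)|$ and $|x(m)|$ therefore exceed $y$ with probability at most $2\exp(-y^2(1+\delta^2/4)/2)$. This gives (N1) and (N2).

In (N3), the conditional mean of $x(m)$ has modulus at least $S-2\ell^2/S$, and its conditional standard deviation is at most $2\ell/S$.

For (N4), relation (4) gives
$$|w(m)|^2\le|w(n-N)|^2+C\sum_{n-N\le j<m}v(j)^2/q(j).$$
The first term is independent of $x(n)$, so (5) applies. The sum is covered by (N2). Here and below, inserting a polynomial weight in boundedly many standard Gaussian variables preserves negligibility, as truncation at $2S$ shows.

By (N1), for $a,b$ in any interval of length $3N$,

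$$N^{-2}\sum_{a,b}E|v(a)v(b)|\lesssim\kappa V+\mathfrak n. \tag{8}$$

Next, let $x,x'$ be jointly Gaussian standard variables with $\|x'-x\|=\delta=o(1/S)$. Then

$$\big\|f(x')-f(x)-(x'-x)1_{|x|>S}\big\|=o(\delta\sqrt p),\qquad \|f(x')-f(x)\|\sim\delta\sqrt p. \tag{9}$$

To see this, condition on $|x|>S$. Then $(x'-x)/\delta$ is asymptotically standard normal with bounded moments, and $S(|x|-S)$ is asymptotically exponential. A threshold therefore separates $x$ from $x'$ with conditional probability $o(1)$. The same holds with $x,x'$ exchanged, which proves (9). The Hermite expansion also shows that $\|f(x')-f(x)\|$ increases with $\delta$ on $[0,\sqrt2]$.

The following identity links the error to increments of the distortion. For a lag $\tau\ge1$, let $s$ be the sign of $c(\tau)$, and put

$$\Delta=\|v(\tau)-sv(0)\|,\qquad \psi(n)=\frac1\tau\sum_{j=1}^\tau c(j)\,[v(n+j)-sv(n+j-\tau)].$$

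Note that $\|\psi\|\le\Delta$.

**Lemma 2** (Appendix B). *If $\kappa<S^{-3}$, then $\|e\|\gtrsim S^{-0.6}\sqrt V$. For any $\kappa$, if $\tau\le2NS^{-1.1}$ and $\delta(\tau)\le3\ell/S$, then*

$$\Delta^2=\mu S^2\frac\tau N\,E[e\psi]+O(S^{0.6}\sqrt V\,\|e\|)+\mathfrak n. \tag{10}$$

### 4.3 Smooth impulse responses

**Theorem 1.** *Fix $\mu\in(0,2)$ and a profile $\gamma$. For the smooth responses with this profile,*

$$\mathcal E\sim\frac{\lambda}{2\mu^2S^2}\,\mathcal E_0 .$$

*Proof.* Put $\dot x(n)=N(x(n)-x(n-1))$. As $N\to\infty$, its variance tends to $\lambda$ and its covariance with $x(n)$ tends to zero. Let

$$\phi=\frac{\dot x\,1_{|x|>S}}{\mu S^2},\qquad \|\phi\|^2\sim\frac{\lambda p}{\mu^2S^4}\sim\frac{\lambda J}{2\mu^2S^2}.$$

Take $\tau=\lceil NS^{-1.1}\rceil$. Then $s=1$ and $\delta(\tau)\sim\sqrt\lambda\,\tau/N$. For $|j|\le\tau$, the Gaussian variable $x(j)-x(0)-(j/N)\dot x(0)$ has norm $o(\tau/N)$, by $L^2$-continuity of translations of $\gamma'$. Its covariance with $x(0)$ is $O(\tau^2/N^2)$. Since $S\tau/N\to0$, it remains $o(\tau/N)$ given $|x(0)|>S$.

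By (9), $\Delta\sim\mu S^2(\tau/N)\|\phi\|$ and $\|\psi-\mu S^2(\tau/N)\phi\|=o(\Delta)$. Divide (10) by $(\mu S^2\tau/N)^2\asymp S^{1.8}$ and use $\sqrt V\asymp S\|\phi\|$. This gives

$$E[e\phi]=(1+o(1))\|\phi\|^2+o(\|\phi\|\|e\|). \tag{11}$$

Now separate the component of $w$ along $g$. Put $P=I-gg^\top$ and

$$\alpha=g^\top w/\sqrt N,\qquad y^\perp=u^\top Pw,\qquad \nu(x)=f(x)/x=(1-S/|x|)_+.$$

Then $v=e+x\alpha+y^\perp$ and $N(\alpha(1)-\alpha(0))=\mu\varepsilon x$. Multiplying the last identity by $\nu(x)$ and using stationarity, we obtain

$$\mu E[\varepsilon v]=-N\,E\big[(\nu(x(0))-\nu(x(-1)))\,\alpha\big]=-E[\nu'(x)\dot x\,\alpha]+o_N(1).$$

The last step holds because $\nu$ is Lipschitz and $\|\alpha\|$ is bounded by (5).

On $|x|>S$, substitute $\alpha=\nu-(e+y^\perp)/x$. Since $E[\nu'(x)\nu(x)\dot x]=o_N(1)$,

$$\mu E[ev]=E[Fe]+E[Fy^\perp]+o_N(1),\qquad F=\frac{S\dot x}{|x|^3}1_{|x|>S}.$$

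We have $\|F-\mu\phi\|=o(\|\phi\|)$. Appendix C shows that

$$E[Fy^\perp]=o(\|\phi\|\|e\|)+\mathfrak n. \tag{12}$$

Together with (6) and (11), this yields
$$(1-\mu/2)\|e\|^2=(1+o(1))\|\phi\|^2+o(\|\phi\|\|e\|).$$
Hence $\|e\|^2\sim2\|\phi\|^2/(2-\mu)$. ∎

### 4.4 Arbitrary impulse responses

Applying the Cauchy–Schwarz inequality to (10) loses a factor $2/(2-\mu)$. The missing part is energy that a burst of distortion leaves in the coefficients, and that later appears as error. The next lemma recovers it.

**Lemma 3** (Appendix D). *Suppose that $\kappa\ge S^{-3}$, $NS^{-1.11}\le\tau\le2NS^{-1.1}$ and $\delta(\tau)\le3\ell/S$. Then, for $0\le t\le1$,*

$$E[ev]\ge2tE[e\psi]-t^2\|\psi\|^2-CS^{-0.4}\big(t\sqrt V\|e\|+t^2V\big)-\mathfrak n. \tag{13}$$

**Theorem 2.** *Fix $\mu\in(0,2)$. Then*

$$\inf_{|g|=1}\mathcal E\ \sim\ \frac{\pi^2}{2\mu^2S^2}\,\mathcal E_0,$$

*and the profile $\gamma(y)=\sqrt2\sin\pi y$ attains this asymptotically.*

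*Proof.* The half-sine has $\lambda=\pi^2$, so only the lower bound remains. That bound is of order $V/S^2$. By the first part of Lemma 2, we may assume $\kappa\ge S^{-3}$.

Since $\Lambda\subset(-T,T)$, two elements of $\Lambda$ differ by some $\tau_0$ with $1\le\tau_0\le S^3$. Then $\delta(\tau_0)\le2\ell/S$. Let $\tau$ be the first positive multiple of $\tau_0$ with $\delta(\tau)\ge S^{-1.1}$. Subadditivity and (7) give $\delta(\tau)\le3\ell/S$ and $\tau\le2NS^{-1.1}$.

By (7), (9) and monotonicity,

$$\Delta\ge(1-o(1))\sqrt p\,\max(S^{-1.1},\ \pi\tau/N). \tag{14}$$

In particular, $\sqrt V\lesssim S^{0.1}\Delta$.

If $\tau<NS^{-1.11}$, then (10) gives $\Delta^2\lesssim S^{0.89}\Delta\|e\|$. Thus $\|e\|\gtrsim S^{-0.99}\sqrt V$, which is more than we need.

Otherwise, put $t=N/(\mu S^2\tau)\lesssim S^{-0.89}$. Multiplying (10) by $t^2$ gives $tE[e\psi]=t^2\Delta^2+o(t\Delta\|e\|)+\mathfrak n$. By (6), (13) and $\|\psi\|\le\Delta$,

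$$(1-\mu/2)\|e\|^2\ge(1-o(1))\,t^2\Delta^2-o(t\Delta\|e\|).$$

Finally, (14) gives $t^2\Delta^2\ge(1-o(1))\pi^2p/(\mu^2S^4)$. The claim follows from (3). ∎

### 4.5 Fixed threshold

**Theorem 3.** *For each $S>0$ there is $C_S$, depending only on $S$, such that for every fixed $0<\mu\le1$, uniformly in $g$,*

$$\mathcal E\le\mathcal E_0-\mu\,\frac{S^4e^{-S^2}}{3\pi}\cdot\frac1N\sum_{a=1}^Nc(a)^4+C_S\,\mu^{3/2}+o_N(1). \tag{15}$$

The proof is in Appendix E.

## 5. Results and Discussion

### 5.1 High thresholds

For a dead zone, the Wiener filter removes a fraction $p^2/V\to0$ of the output power. Formula (1) predicts an error larger than the signal itself. For a smooth response, Theorem 1 shows that NLMS instead removes a fraction $1-O(S^{-2})$.

The proof explains why. When $|x|$ reaches $S$, the input has a large component along $g$, and the adaptation in that direction becomes $S^2$ times faster. The coefficient $\alpha$ then tracks the instantaneous gain $f(x)/x$. The remaining lag error is proportional to $\dot x$, whose variance the half-sine minimizes.

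The noise term of (1) is unchanged. Since $J$ is very small at high thresholds, the gain is visible only at correspondingly low noise.

### 5.2 Moderate thresholds

For smooth responses, the average of $c(a)^4$ in (15) has a positive limit. Hence (1) fails at each $S>0$ for all sufficiently small $\mu$.

For the moving average $g_i=N^{-1/2}$, that limit is $1/5$. At $S=2$, one of the values simulated in [1], we have $J\approx0.009467$ and $16e^{-4}/(15\pi)\approx0.006219$. Therefore

$$\limsup_{N\to\infty}\mathcal E\le J\,\big(1-0.15\mu+O(\mu^{3/2})\big),$$

whereas (1) gives $J(1+0.5\mu+O(\mu^2))$. This does not conflict with the simulations in [1], which use one measured response.

### 5.3 The unnormalized LMS algorithm

The counterexample also applies to LMS, in the order of limits used in [1]. Consider $KN$ steps from $w(0)=0$. Let $Q$ and $L$ be the diagonal and the strictly lower triangular part of the Gram matrix of the $u(n)$. The LMS and NLMS error vectors are

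$$(I+\mu L)^{-1}d\qquad\text{and}\qquad Q(Q+\mu L)^{-1}d.$$

Since $Q+L+L^\top\succeq0$ and $Q\to I$ in probability in operator norm, both inverses are bounded with probability tending to one. The two root-mean-square errors therefore differ by a quantity that vanishes in probability.

By (4) and (5), the NLMS transient has energy $O(N)$. Fix a large $S$ and a profile, and take $K$ and then $N$ large. Markov's inequality shows that the time-averaged noise-free squared error of LMS is at most $3\mathcal E$ with probability above $1/2$. Formula (1) predicts $\mathcal E_0$, which is larger by a factor of order $S^2$.

## 6. Conclusions

For long NLMS filters with white Gaussian input, saturation and dead zone give exactly the same steady-state MSE, but the common value depends on the impulse response. At high thresholds, its noise-free minimum is asymptotically $\pi^2/(2\mu^2S^2)$ times the value in [1], and the half-sine attains it. The minimum at a fixed threshold and the case of nonwhite input are not determined here.

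## Appendix A. Derivation of Lemma 1

Call the past *regular* if $\big|\sum_{j=-k}^{-1}(z(j)^2-1)\big|\le N/4$ for all $k\le N$. First condition on a regular past, with $|w(0)|=1$. Put
$$G^2=E\sum_{0\le n<3N}\big(e(n)^2+\varepsilon(n)^2\big).$$
We show that $G\gtrsim1$.

Write $u=u_o+u_f$, where $u_o$ holds the old samples ($j<0$) and $u_f$ the fresh ones. Then $|u_o|^2\le2$. For $m\le n$, the vectors $u_o(n)$ and $u_f(m)$ have disjoint supports.

We need one moment bound. Let
$$X=N^{-k/2}\sum z(j_1)\cdots z(j_k)\,b_{j_1\dots j_k},$$
with indices in $[0,3N)$ and deterministic vectors $b$ of norm at most one. All mixed moments of $z$ are nonnegative, so
$$E|X|^2\le N^{-k}E\Big(\sum_jz(j)\Big)^{2k}\le C_k.$$
Let $U_f$ have rows $u_f(n)^\top$, and let $L_f$ be the strictly lower triangular part of $U_fU_f^\top$. These equal $N^{-1/2}\sum z(j)A_j$ and $N^{-1}\sum z(j)z(j')A_{jj'}$, with partial permutation matrices $A$. Thus any fixed product of their submatrices and transposes maps a deterministic unit vector to a vector with bounded second moment.

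Starting from $\theta_o(0)=\theta(0)=w(0)$, define for $0\le n<N$

$$\beta(n)=-\tfrac12u_o(n)^\top\theta_o(n),\qquad \theta_o(n+1)=\theta_o(n)+\beta(n)u_o(n),\qquad \theta(n+1)=\theta(n)+\beta(n)u(n).$$

The sequences $\beta$ and $\theta_o$ are deterministic, and $|\theta_o(n+1)|^2\le|\theta_o(n)|^2-2\beta(n)^2$. Hence $|\theta_o|\le1$ and $\sum\beta^2\le1$. By the disjoint supports,

$$u(n)^\top\theta(n+1)=(q(n)-2)\beta(n)+u_f(n)^\top\theta_o(n)+(L_f\beta)(n).$$

The expected sum of the squares of these terms is bounded. Since

$$\theta(N)^\top w(N)=1+\sum_{0\le n<N}\big[-\beta(n)e(n)+\mu\varepsilon(n)u(n)^\top\theta(n+1)\big],$$

we get $E[\theta(N)^\top w(N)]\ge1-CG$.

Put $b(n)=u(n)^\top\theta(N)$ for $2N\le n<3N$, and $b(n)=0$ otherwise. These $u(n)$ are independent of $\theta(N)$ and $w(N)$, so

$$E[\theta(N)^\top w(N)]=\sum_nE[b(n)u(n)^\top w(N)]=-\sum_nE[b(n)e(n)]-\mu\sum_{m=N}^{3N-1}E[\varepsilon(m)(L_f^\top b)(m)].$$

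By the moment bound, this is at most $CG$. Hence $G\gtrsim1$.

Except with exponentially small probability, $q\in[1/2,2]$ throughout $[0,3N)$. Always $e^2/q\le1$, and the conditional second moments of $q$ and $1/q$ are bounded. Therefore $E\sum e^2/q\gtrsim1$, and (4) gives $E|w(3N)|^2\le1-2c_\mu$ for some $c_\mu>0$.

For an arbitrary past, apply this argument from time $N$. We have $|w(N)|\le|w(0)|$, and by Kolmogorov's inequality the new past is regular with conditional probability at least $1/2$. ∎

## Appendix B. Derivation of Lemma 2

Let $B,B'$ be symmetric matrices with bounded operator norms and traces. Let $\eta$ be an orthogonal projection of $z$ of rank at most four. For constants $r,r'$,

$$E[(z^\top Bz-r)(z^\top B'z-r')\mid\eta]=2\operatorname{tr}BB'+O(MM'), \tag{16}$$

where $M=1+|B\eta|+|\eta^\top B\eta-r|$ and $M'$ is defined likewise. To verify this, expand both forms in the independent Gaussian vector $z-\eta$. Their constant, linear and centered quadratic parts are orthogonal. Removing a subspace of bounded dimension changes each trace by $O(1)$.

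Let $\omega$ be either the unit impulse at $0$, or the kernel with $\omega(0)=2$ and $\omega(\pm\tau)=-s$. Then $\sum_n\omega(n)E[v(0)v(n)]$ equals $V$ or $\Delta^2$, respectively. Substitute

$$v(n)=e(n)+u(n)^\top w(-2N)+\mu\sum_{m=-2N}^{n-1}u(n)^\top u(m)\,\varepsilon(m).$$

The first term contributes $O(\sqrt V\|e\|)$. The second is negligible by (5), because $w(-2N)$ is independent of $v(0)u(n)$ and $|E[v(0)u(n)]|\le p/\sqrt N$. By stationarity, the third contributes

$$\frac\mu N\,E\Big[\varepsilon(0)\sum_{-\tau<a\le2N}v(a)Q_a(z)\Big],\qquad Q_a(z)=\sum_{n>-a}\omega(n)\,(H_{a+n}z)^\top H_0z,$$

with $\tau=0$ for the impulse. Put $\chi_a=Q_a(g^{(a)})$. We shall replace $Q_a(z)$ by $S^2\chi_a$.

For each pair $a,b$, apply (16) with $\eta$ the projection onto the span of $g^{(a)}$ and $g^{(b)}$. Write $\eta=x(a)g^{(a)}+\eta'$, where $\eta'$ is independent of $x(a)$. When $v(a)\ne0$, we have $S<|x(a)|\le S+1$ and $|\eta'|\le\ell$ outside an event of negligible probability. Hence $M\lesssim S\ell$, and likewise for $b$.

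The trace term is $E[Q_aQ_b]$. It is $O(N)$, and it vanishes unless $a-b\in\{0,\pm\tau,\pm2\tau\}$. By (8),

$$\Big\|\frac1N\sum_av(a)(Q_a-S^2\chi_a)\Big\|^2\lesssim V(1+S^2\ell^2\kappa)+\mathfrak n\lesssim S\ell^3V.$$

The replacement thus costs $O(S^{0.6}\sqrt V\|e\|)+\mathfrak n$.

For the impulse with $\kappa<S^{-3}$, (8) gives $\|S^2N^{-1}\sum\chi_av(a)\|\lesssim\sqrt{SV}$. So $V\lesssim S^{0.6}\sqrt V\|e\|$, which is the first claim.

For the second kernel, write $\delta=\delta(\tau)$. We have $sH_{a\pm\tau}g^{(a)}=g+O(\delta)$ and $g^\top H_0g^{(a)}=c(a)$. Up to $O(\delta)$, it follows that

$$\chi_a=\begin{cases}-s\,c(a+\tau),&-\tau<a\le0,\\ c(a),&1\le a\le\tau,\\ 0,&a>\tau.\end{cases}$$

These main terms give $\sum\chi_av(a)=\tau\psi(0)$. By (8), the remainders, multiplied by $S^2/N$, have norm $O(S^2\delta\sqrt{\ell V/S})=O(S^{0.6}\sqrt V)$. This proves (10). ∎

## Appendix C. Derivation of (12)

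Expand $w(n)$ from time $-2T$ and average over $0\le n<T$. With $\Theta=\sum_{0\le n<T}F(n)Pu(n)$ and deterministic weights $\rho_j\in[0,1]$,

$$E[Fy^\perp]=\frac1TE[\Theta^\top w(-2T)]+\frac\mu NE\Big[\varepsilon(0)\sum_{j=1}^{3T}\rho_jF(j)\,z^\top B_jz\Big],$$

where $B_j$ is the symmetric part of $H_j^\top PH_0$.

For the second term, $2\operatorname{tr}B_jB_k=N1_{j=k}+O(1)$. Since $Pg=0$,
$$g^{(j)\top}B_jg^{(j)}=0,\qquad |B_jg^{(j)}|\le|g^{(j)}-g^{(0)}|\lesssim\ell^2/S.$$
Apply (16) with $r=r'=0$, conditioning on $x$ and $\dot x$ at times $j$ and $k$. The truncation used in Appendix B gives $M,M'\lesssim\ell^3$. The squared norm of the sum divided by $N$ is therefore at most
$$C(T/N+\ell^6T^2/N^2)\|F\|^2+\mathfrak n=o(\|\phi\|^2).$$

For the first term, the same conditioning gives $E[u(j)^\top Pu(k)\mid\eta]=1_{j=k}+O((1+|\eta|^2)/N)$. Hence $\|\Theta\|^2\lesssim Np$.

Choose a grid in $[0,T)$ with $O(S^6)$ points and spacing at most $NS^{-6}$. Jensen's inequality, applied to an exponential moment, shows that $N^{-1}\sum_{0\le n<N}\dot x(n)^2\le S^4$ except with probability $2e^{-S^4/C}$. On this event, the Cauchy–Schwarz inequality shows that $x$ varies by at most $1/S$ between grid points. Thus $\Theta\ne0$ forces a high grid point.

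By (N4), and by (5) on the exceptional event, $E[|w(-2T)|^2;\Theta\ne0]=N\mathfrak n$. The first term is at most $CT^{-1}\sqrt{Np}\sqrt{N\mathfrak n}$, which is negligible. ∎

## Appendix D. Derivation of Lemma 3

**Separating the bursts.** Choose a maximal set of integer *centers* such that $\delta(a-a')\ge2\ell/S$ for distinct centers. The sets $a+\Lambda$ are disjoint, so an interval of length $N$ contains $O(S^3)$ centers. Every $n$ has a center $a$ with $\delta(n-a)<2\ell/S$, and then $|n-a|<T$.

Call a high center $a$ a *leader* if no center in $[a-N,a)$ is high. For leaders, put $J_a=[a-T,a+T]$ and $I_a=[a-2T,a+2T]$. The intervals $I_a$ are disjoint.

Suppose $v(n)\ne0$. By (N2) and (N3), outside an event of negligible probability, some center within $T$ of $n$ is high and none at distance between $T$ and $2N$ is high. The earliest high center within $T$ of $n$ is then a leader. Hence the part of $v$ outside $\bigcup J_a$ has negligible power.

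Write $\mathrm{Av}\,X_a$ for the expected sum of $X_a$ over the leaders in a long interval, divided by its length. We let that length tend to infinity first, so end effects vanish.

**A test vector.** Write $\psi=\sum_bv(b)k_b$. The deterministic sequence $k_b$ is supported within $\tau$ of $b$, with $\sum_n|k_b(n)|\le2$ and $|k_b|^2\le2/\tau$. Define

$$\tilde z=z-x(b)g^{(b)},\qquad \zeta_b=N^{-1/2}\sum_mk_b(m)H_m\tilde z.$$

Then $\zeta_b$ is independent of $x(b)$. Since $k_b$ averages signed differences at lag $\tau$,

$$\Big|\sum_mk_b(m)u(m)-\zeta_b\Big|\le|x(b)|\,\delta/\sqrt N,\qquad\delta=\delta(\tau). \tag{17}$$

We claim that, for every $n$,

$$E\big[v(b)^2\,(u(n)^\top\zeta_b-k_b(n))^2\big]\lesssim V/(\tau N). \tag{18}$$

Split $\sqrt N\,u(n)=H_n\tilde z+x(b)\bar g$, where $\bar g=H_ng^{(b)}$.

The forms $(H_nz)^\top H_mz$ have variance at most $2N$ and are uncorrelated for distinct values of $|n-m|$. Replacing $z$ by $\tilde z$ does not increase the variance of a quadratic form. So the first part of $u(n)^\top\zeta_b$ has mean $k_b(n)+O(1/N)$ and variance $O(1/(\tau N))$.

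For the second part, any $\tau$ consecutive taps of $g$ have energy at most $\sum_i|g_i^2-g_{i-\tau}^2|\le2\delta$. Extend $\bar g$ by zero. Its signed difference at lag $\tau$ then has squared norm at most $\delta^2+4\delta$. The second part therefore contributes $O(VS^2\delta/N^2)$. Since $S^2\delta\tau/N\to0$, (18) follows.

For a leader $a$, let $U_a$ have rows $u(n)^\top$, $n\in I_a$, and put

$$\psi^a=\sum_{b\in J_a}v(b)k_b,\qquad \zeta^a=\sum_{b\in J_a}v(b)\zeta_b,\qquad R_a=U_a\zeta^a-\psi^a,\qquad D_a=U_a^\top\psi^a-\zeta^a.$$

The Cauchy–Schwarz inequality, (17) and (18) give

$$\mathrm{Av}|R_a|^2\lesssim\frac{VT^2}{\tau N}\lesssim S^{-0.8}V,\qquad \mathrm{Av}|D_a|^2\lesssim\frac{VS^2\delta^2T}{N}\lesssim S^{-0.8}V.$$

The sequence $\sum_a\psi^a$ differs from $\psi$ by negligible power. From $|\zeta^a|^2=|\psi^a|^2+\psi^{a\top}R_a-D_a^\top\zeta^a$ we obtain

$$\mathrm{Av}|\zeta^a|^2\le\|\psi\|^2+CS^{-0.4}V.$$

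**Energy balance.** Let $w_-$ and $w_+$ be the coefficients on entering and leaving $I_a$. By (4),

$$2\mu\sum_{I_a}\varepsilon v=\mu(2-\mu)\sum_{I_a}\varepsilon e+|w_+|^2-|w_-|^2.$$

We use

$$\sum_{I_a}e^2\ge2t\,e^\top\psi^a-t^2|\psi^a|^2,\qquad |w_+|^2\ge2\mu t\,w_+^\top\zeta^a-\mu^2t^2|\zeta^a|^2,$$

together with $w_+^\top\zeta^a=w_-^\top\zeta^a+\mu\,\varepsilon^\top(\psi^a+R_a)$.

Take averages and replace $\varepsilon$ by $e$ using (6). Summing (N4) over the centers shows that $\mathrm{Av}|w_-|^2$ is negligible, and hence so is $\mathrm{Av}\,w_-^\top\zeta^a$. The quantity $2tE[e\psi]-t^2\|\psi\|^2$ appears with total weight $\mu(2-\mu)+\mu^2=2\mu$. Dividing by $2\mu$ gives (13). ∎

## Appendix E. Derivation of (15)

Here constants depend only on $S$. The stationary error is unchanged if we take $d=h(x)$. The vector $h(x(0))u(0)$ has mean zero and is independent of $w(-N)$. Expanding $w(0)$ from time $-N$ therefore gives

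$$J=E[eh]+\mu E[\varepsilon Y],\qquad Y=\sum_{a=1}^Nh(x(a))\,u(a)^\top u(0).$$

By (16), $\|Y\|=O(1)$. With (6), this gives $\|e\|^2=J+O(\mu)$ and $\|e-h\|^2=O(\mu)$, up to $o_N(1)$. Hence

$$\mathcal E=\frac2{2-\mu}\big(J-\mu E[hY]\big)+O(\mu^{3/2})+o_N(1). \tag{19}$$

For a standard Gaussian pair $x,x'$ with correlation $c$, let
$$R(c)=E[h(x)h(x')],\qquad W(c)=2E[xh'(x)h(x')].$$
Put $c=c(a)$. Gaussian integration by parts, with $h''$ read as a measure, gives

$$\begin{aligned}N\,E[h(x(0))h(x(a))\,u(a)^\top u(0)]&=(1+c(2a))R'(c)+2c\,E[h''(x)h(x')]\\&=(1+c(2a)-2c^2)R'(c)+cW(c).\end{aligned}$$

The function $R$ is odd with nonnegative Taylor coefficients, so $R'\ge0$. Also $|2c|\le\|x(a)+x(-a)\|=\sqrt{2+2c(2a)}$. The first term in the last line is therefore nonnegative.

Since $xf'=f-S\partial_Sf$ and $h(x')$ is orthogonal to $x$, we have $W=2R-S\partial_SR$. For every $S$, $R(0)=R'(0)=0$. Price's theorem gives, for $0\le c<1$,

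$$R''(c)=E[f''(x)f''(x')]=\frac{S^2}{\pi\sqrt{1-c^2}}\int_{1/(1+c)}^{1/(1-c)}e^{-yS^2}\,dy.$$

Applying $2-S\partial_S$ multiplies the integrand by $2yS^2\ge S^2$. Thus $W\ge S^2R$ on $[0,1)$.

The cubic coefficient of $R$ is $S^2e^{-S^2}/(3\pi)$. By oddness, $cW(c)\ge S^4e^{-S^2}c^4/(3\pi)$ for all $|c|<1$. Substitution in (19) proves (15). ∎
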